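\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oR}{\overline{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\topt}{t_{\textup{opt}}}
\newcommand{\so}{\mathcal{S}_{\textup{over}}}
\newcommand{\su}{\mathcal{S}_{\textup{under}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{On Optimal Early Stopping at Every Aspect Ratio and Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Gao and Ma bounded the optimal early stopping time of gradient flow in two Gaussian linear models. Their main bound leaves a constant-factor gap, which diverges as the sample size $n$ approaches the model dimension $d$. We close this gap in finite samples. With high probability the risk has a single stationary point, and it agrees with the root of an explicit scalar equation up to a vanishing relative error. This holds at every signal-to-noise ratio $\rho$ when $|n-d|\to\infty$, and for $\rho=o(d^2)$ when $n=d\to\infty$. In all remaining cases we determine the order of the stopping time. At $n=d$ the stopping time grows linearly in $\rho$ up to $\rho\asymp d^2$. Consequently the rule that more data calls for longer training, which we confirm in the proportional limit for $\rho\le1$, fails for $\rho\ge15$. We also remove the smallness assumption from the known result for the under-informative model, and prove that an extra sample never increases the optimally stopped risk.
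\end{abstract}

\section{Introduction}

The number of training steps is a regularization parameter. A model stopped too soon has not learned the signal, and a model stopped too late has fitted the noise. It is therefore natural to ask how the best stopping time depends on the sample size $n$, the model dimension $d$ and the signal-to-noise ratio $\rho$.

\citet{shen} study this question for gradient flow on least squares with Gaussian inputs. They distinguish an \emph{over-informative} model, whose inputs contain all the features that generate the label, from an \emph{under-informative} model, whose inputs contain only some of them. We sharpen their results in both models.

\paragraph{What the known bounds leave open}
The main theorem of \citet{shen} finds the best time for each eigendirection of the data, and then takes the extremes over the spectrum. The resulting upper and lower bounds differ by a factor of at least $(\sqrt n+\sqrt d)^2/(\sqrt n-\sqrt d)^2$. This factor is $9$ at $n=4d$ and infinite at $n=d$. Their separate treatment of $n\approx d$ is asymptotic and requires $(1+n/d)\rho<2-\sqrt3$. The bounds do not decide whether the first local minimum of the risk is global, or whether it is monotone in $n$ and $d$.

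\paragraph{The lower spectral edge sets the stopping time}
We show that the optimal time concentrates around a deterministic time $t_*$. In the over-informative model,
\begin{equation}\label{eq:T}
\frac{1+\sqrt2}{4}\,T\le t_*\le T,\qquad
T=\frac{n}{(\sqrt n-\sqrt d)^2}\log\Big(1+\frac{(\sqrt n-\sqrt d)^2}{d}\,\rho\Big),
\end{equation}
where $T=\rho$ if $n=d$. Both constants are optimal. For fixed $n/d$ and $\rho$, the relative distance between the optimal time and $t_*$ is $\tilde O(1/n)$. For fixed $n/d\ne1$ it is $\tilde O(n^{-2/3})$ uniformly in $\rho$.

The proof rests on one statistic: the mean eigenvalue of $X^\top X$ under the weights $xe^{-ux}$. This mean is decreasing in $u$ and is bounded below by the smallest nonzero eigenvalue. An estimate that is valid up to the time at which the spectral edge is resolved therefore extends to all later times. This is what makes the result uniform in $\rho$.

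\paragraph{Generalization of the early-stopped models}
\citet{shen} place the early-stopped risk between two monotone bounds. We prove that the minimal risk is itself monotone, for every realization of the inputs.

\subsection{Related work}

\citet{advani} and \citet{ali} computed the limiting risk curve of gradient flow. Our $t_*$ is the minimizer of that curve. \citet{advani} also derived the single-eigenvalue stopping time $\lambda^{-1}\log(1+\mathrm{SNR}\cdot\lambda)$. They argued from it that the optimal time is roughly logarithmic in the signal-to-noise ratio, and observed that the fit is worst at $n=d$. Inequality \eqref{eq:T} shows that their formula is always accurate to a factor $1.66$ when $\lambda$ is taken to be the lower spectral edge. \citet{sonthalia} extend that estimate to general step-size schedules and test it numerically.

Among recent works, \citet{cheng} proves nonasymptotic deterministic equivalents for the risk of gradient flow at the bulk scale, for far more general data than ours, and locates the optimal time numerically. \citet{boncoraglio} determine when the optimal time is finite in a kernel model, in the proportional limit. \citet{heckel} show that features of unequal scale can give the risk several local minima in time. To our knowledge, the bounds of \citet{shen} are the sharpest previous finite-sample bounds on the optimal time in the present models. Section~\ref{sec:gen} is the early stopping analogue of the results of \citet{nakkiran} for ridge regression, and uses their idea of coupling the spectra.

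Our random matrix estimates use the loop-equation method of \citet{bmp}, and we claim no novelty for that method. We include its proof for Wishart matrices because we need constants that are uniform over all pairs $(n,d)$.

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between lines. The symbol $\asymp$ hides such constants, and $\tilde O$ hides logarithms. We write
\begin{gather*}
m=\min(n,d),\qquad N=\max(n,d),\qquad \nu=N-m,\\
\Delta=(\sqrt n-\sqrt d)^2,\qquad w=4\sqrt{nd},\qquad \Delta_+=\frac{(\nu+1)^2}{n+d}.
\end{gather*}
The nonzero eigenvalues of $X^\top X$ are $x_1\le\dots\le x_m$. Their Marchenko--Pastur approximation is supported on $[\Delta,\Delta+w]$. For $a>0$, let $\tau_a(x)=x^{-1}\log(1+ax)$ and $\tau_a(0)=a$. The function $\tau_a(x)$ is decreasing and $x\tau_a(x)$ is increasing.

\section{Main results}

\subsection{Over-informative parametrization}

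We use the setting $\so$ of \citet{shen}. The matrix $X\in\R^{n\times d}$ has independent $\mathcal N(0,1)$ entries. The labels are $y=XP^\top\theta^*+\epsilon$. Here $\theta^*\in\R^p$ is fixed and nonzero, $p\le d$, the matrix $P\in\R^{p\times d}$ is uniformly random with orthonormal rows, and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. The variables $X,P,\epsilon$ are independent. Gradient flow is
\[
\dot\beta(t)=\tfrac1nX^\top(y-X\beta(t)),\qquad \beta(0)=0.
\]
Let $\oR_X(t)$ be the squared prediction error of $\beta(t)$ on a fresh sample, averaged over everything except $X$. The optimal early stopping time $\topt$ is the first stationary point of $\oR_X$.

Put $\rho=\norm{\theta^*}^2/\sigma^2$ and $a=\rho/d$. With $I_1$ the modified Bessel function, consider the equation
\begin{equation}\label{eq:star}
\int_s^{2s}M_0(u)\,du=a\,M_0(2s),\qquad
M_0(u)=\frac{\sqrt{nd}}{u}\,e^{-(n+d)u}\,I_1\big(2u\sqrt{nd}\big).
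\end{equation}
Let $s_*$ be its positive root, and define
\begin{equation}\label{eq:xi}
t_*=ns_*,\qquad \xi=\min\Big\{\frac{\sqrt{1+ws_*}}{w},\ (\Delta w)^{-1/3}\Big\}.
\end{equation}
The second entry of the minimum is $+\infty$ when $n=d$.

\begin{theorem}[Optimal early stopping time in the over-informative setting]\label{thm:over}
In setting $\so$, let $n,d,\rho$ be arbitrary, let $0<\delta\le\frac12$, and put $L=\log(2/\delta)$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:star} has exactly one positive root, and
\[
\frac{1+\sqrt2}{4}\,n\tau_a(\Delta)\le t_*\le n\tau_a(\Delta).
\]
Neither constant can be improved.
\item[(b)] If $\xi L^2\le c$, then with probability at least $1-\delta$ the risk $\oR_X$ has exactly one stationary point. This point is the global minimizer, and
\[
\Big|\log\frac{\topt}{t_*}\Big|\le C\,\xi L^2 .
\]
\item[(c)] With no assumption on $\xi$, with probability at least $1-\delta$ every stationary point $t$ of $\oR_X$ satisfies
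\[
cL^{-4}\,n\tau_a(\Delta_+)\le t\le C\delta^{-2/(\nu+1)}\,n\tau_a(\Delta_+).
\]
\end{enumerate}
\end{theorem}

Since $\Delta w\ge\nu^2/\sqrt{\nu+1}$, we have $\xi\to0$ whenever $|n-d|\to\infty$, however $\rho$ varies. Since $s_*\le a$, we also have $\xi\le1/w+\sqrt{a/w}$. Hence $\xi\to0$ when $|n-d|$ is bounded, $d\to\infty$ and $\rho=o(d^2)$. In all these cases $\topt/t_*\to1$ in probability.

Part (c) covers everything else. At $n=d$, it shows that $\topt$ has order $d^2\log(1+\rho/d^2)$ in probability. Thus \textbf{at $n=d$ the optimal time is linear in the signal-to-noise ratio until $\rho\asymp d^2$}, and logarithmic only afterwards.

\begin{remark}
The hypothesis in (b) cannot be dropped. If $n=d$ and $\rho/d^2\to\infty$, then (a) and (c) give $\topt/t_*\to0$ in probability.

The uniform rate $n^{-2/3}$ cannot be improved either. For fixed $X$ and $n\ne d$, formula \eqref{eq:H} below gives $\topt/t_*\to\Delta/x_1$ as $\rho\to\infty$. When $n/d$ has a limit in $(0,\infty)\setminus\{1\}$, the ratio $x_1/\Delta$ has Tracy--Widom fluctuations of order $n^{-2/3}$ \citep{feldheim}.
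\end{remark}

Theorem~\ref{thm:over} is precise enough to compare the stopping times of different problems.

\begin{proposition}\label{prop:over}
In setting $\so$, the time $t_*$ depends only on $\gamma=n/d$ and $\rho$.
\begin{enumerate}
\item[(a)] It is strictly increasing in $\gamma\in(0,1]$ for every $\rho$, and in $\gamma\in(0,\infty)$ if $\rho\le1$.
\item[(b)] If $\rho\ge15$, it is strictly smaller at $\gamma=16$ than at $\gamma=1$.
\item[(c)] As $\rho\to\infty$, we have $t_*\sim\frac{1+\sqrt2}{4}\rho$ if $\gamma=1$, and $t_*\sim(1-\gamma^{-1/2})^{-2}\log\rho$ otherwise.
\end{enumerate}
\end{proposition}

\citet{shen} infer from their bounds that the optimal time grows with $n$ and shrinks with $d$. In the proportional limit, Proposition~\ref{prop:over} proves this trend for noisy labels and for $n\le d$. It also shows that \textbf{the trend fails for cleaner labels, where more data can call for earlier stopping.} For example, at $\rho=100$, inequality \eqref{eq:T} gives $t_*\le3.3$ for $n=d/4$, $t_*\ge60$ for $n=d$, and $t_*\le18.5$ for $n=4d$.

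\subsection{Under-informative parametrization}

In the setting $\su$ we have $d\le p$. The matrix $Z\in\R^{n\times p}$ is standard Gaussian and $y=Z\theta^*+\epsilon$. The learner sees $X=ZP$, where $P\in\R^{p\times d}$ is an independent, uniformly random matrix with orthonormal columns. Following \citet{shen}, we now average over $X$ as well, and let $\topt$ be the first stationary point of $\oR=\E\,\oR_X$. We define $t_*$ and $\xi$ by \eqref{eq:star} and \eqref{eq:xi}, with
\[
a=\frac{\norm{\theta^*}^2}{p\sigma^2+(p-d)\norm{\theta^*}^2}.
\]
With this value of $a$, Theorem~\ref{thm:over} holds for the conditional risk $\oR_X$ by the same proof. The next theorem concerns the averaged risk.

\begin{theorem}[Optimal early stopping time in the under-informative setting]\label{thm:under}
In setting $\su$, we always have $n\tau_a(n+d+1)\le\topt\le na$. If $a\le1$, and in particular whenever $d<p$, then
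\[
\Big|\log\frac{\topt}{t_*}\Big|\le C\,\xi\log^2w\le \frac{C\log^2 w}{\sqrt w}.
\]
\end{theorem}

Theorem~2 of \citet{shen} assumes the equivalent of $a\le1/(8(n+d+2))$ and gives $\topt/(na)\in[\frac12,2]$. Under that assumption our first bound gives $[0.94,1]$. Our second bound is asymptotically exact for all $d<p$ and all noise levels.

\begin{proposition}\label{prop:under}
In setting $\su$, the time $t_*$ is strictly increasing in $d$. Its dependence on $n$ is described by Proposition~\ref{prop:over} with $\rho$ replaced by $ad$. In particular, it is increasing in $n$ if $d\le p/2$, and is not monotone in $n$ if $ad\ge15$.
\end{proposition}

\section{Generalization of the early-stopped models}\label{sec:gen}

We next consider the risk at the best stopping time.

\begin{proposition}\label{prop:risk}
Let $X'$ be obtained from $X$ by appending a row in either setting, or by appending a column in setting $\su$ with $d<p$. Then, for every realization of these matrices,
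\[
\min_{t\ge0}\oR_{X'}(t)\le\min_{t\ge0}\oR_X(t).
\]
The same inequality holds for the minima of the averaged risks $\E\,\oR_{X'}$ and $\E\,\oR_X$.
\end{proposition}

So stopping at the global minimizer removes sample-wise double descent in both models, and model-wise double descent in the under-informative one. On the event in Theorem~\ref{thm:over}(b), the global minimizer of $\oR_X$ is its first local minimizer.

\section{Conclusion and future work}

The optimal stopping time in these models is governed by the lower edge of the spectrum. This gives a sharp finite-sample formula, and it explains why the stopping time peaks near $n=d$ when the noise is small.

We have not determined the exact value of $\rho$, between $1$ and $15$, at which monotonicity in $n/d$ first fails. Our proofs also use the Gaussian eigenvalue density. Lemma~\ref{lem:stable} is deterministic, so an extension to other inputs mainly requires a version of Lemma~\ref{lem:key}. We report no experiments, and whether the peak appears in trained neural networks remains to be tested.

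\appendix

\section{Deferred Proofs}

The random matrix estimates used here are Lemmas~\ref{lem:cited}--\ref{lem:edge} in Appendix~\ref{app:tech}. Their proofs do not use the results of this appendix.

\subsection{Proof of Theorem~\ref{thm:over}}

We start from the risk formula of \citet[Lemmas 1 and 4]{shen}, written in the rescaled time $s=t/n$.

\begin{lemma}\label{lem:risk}
Let $v=\sigma^2$ in $\so$, and $v=\sigma^2+(1-d/p)\norm{\theta^*}^2$ in $\su$. Then
\[
\oR_X(ns)=\sigma^2+\norm{\theta^*}^2+v\sum_i\phi_s(x_i),\qquad
\phi_s(x)=a(e^{-2sx}-1)+\frac{(1-e^{-sx})^2}{x}.
\]
\end{lemma}

\begin{proof}
In both settings write $y=X\beta^*+\tilde\epsilon$, with $\beta^*=P^\top\theta^*$. Given $P$, the matrix $X$ is standard Gaussian, and $\tilde\epsilon$ is an independent vector of i.i.d.\ centered Gaussians. The variance of these has mean $v$ over $P$. Moreover, $\E\beta^*\beta^{*\top}=avI_d$.

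The risk equals $v+\E[\norm{\beta(ns)-\beta^*}^2\mid X]$. An eigendirection of $X^\top X$ with eigenvalue $x>0$ contributes $ave^{-2sx}+v(1-e^{-sx})^2/x$, and a null direction contributes $av$. The claim follows from $v+avd=\sigma^2+\norm{\theta^*}^2$.
\end{proof}

For a nonzero finite measure $\omega$ on $(0,\infty)$ with finite moments, define
\[
M(u)=\int xe^{-ux}\,d\omega,\qquad r(u)=-\frac{M'(u)}{M(u)},
\]
and
\begin{equation}\label{eq:H}
H(s)=\int_s^{2s}\frac{M(u)}{M(2s)}\,du=\int_s^{2s}\exp\Big(\int_u^{2s}r(u')\,du'\Big)du .
\end{equation}
The number $r(u)$ is the mean of $x$ under the weight $xe^{-ux}d\omega$. It is nonincreasing in $u$, because $-r'(u)$ is the corresponding variance. We use the subscript $X$ when $\omega=\sum_i\delta_{x_i}$. Differentiating in Lemma~\ref{lem:risk} gives
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\oR_X(ns)=2v\,M_X(2s)\,\big(H_X(s)-a\big).
\end{equation}
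The stationary points are thus the roots of $H_X=a$.

Let $x_{\min}=\inf\operatorname{supp}\omega$. Since $x_{\min}\le r(u)\le r(0)$, formula \eqref{eq:H} gives
\begin{equation}\label{eq:crude}
\int_0^se^{x_{\min}u}\,du\le H(s)\le\int_0^se^{r(0)u}\,du .
\end{equation}
Hence $H=a$ has a root, and all its roots lie in $[\tau_a(r(0)),\tau_a(x_{\min})]\subset(0,a]$.

We use the subscript $0$ when $\omega$ is the Marchenko--Pastur measure of mass $m$,
\begin{equation}\label{eq:mu}
\mu(dx)=\frac{\sqrt{(x-\Delta)(\Delta+w-x)}}{2\pi x}\,dx,\qquad \Delta<x<\Delta+w .
\end{equation}
The measure $x\mu(dx)$ is a semicircle of mass $nd$, center $n+d$ and radius $2\sqrt{nd}$. Its Laplace transform is the function $M_0$ in \eqref{eq:star}. So \eqref{eq:star} reads $H_0(s)=a$, and $r_0(0)=n+d$.

\begin{lemma}\label{lem:mp}
We have $r_0(u)=\Delta+\psi(wu)/u$, where $\psi$ is smooth, nondecreasing and independent of $n,d$. It satisfies $0\le\psi(z)\le\min(z,\frac32)$ and $\psi(\infty)=\frac32$. Moreover,
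\[
e^{u\Delta}M_0(u)\ge c\sqrt w\,\min(w,1/u)^{3/2}.
\]
\end{lemma}

\begin{proof}
Substitute $\zeta=u(x-\Delta)$. This shows that $\psi(z)$ is the mean of the density proportional to $\zeta^{1/2}(1-\zeta/z)_+^{1/2}e^{-\zeta}$ on $(0,\infty)$. For $z_1<z_2$, the ratio $(1-\zeta/z_1)_+/(1-\zeta/z_2)$ is nonincreasing on $(0,z_2)$. The mean is therefore nondecreasing in $z$. It is at most $z$, and it tends to the mean $\frac32$ of the Gamma$(\frac32)$ law. For the last claim, integrate only over $0\le x-\Delta\le\frac12\min(w,1/u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}(a)]
For any $\omega$, differentiating $H(s)=s\int_1^2M(s\zeta)/M(2s)\,d\zeta$ gives
\begin{equation}\label{eq:elastic}
\frac{sH'(s)}{H(s)}=1+\int_s^{2s}\big[2s\,r(2s)-u\,r(u)\big]\,\pi_s(du).
\end{equation}
Here $\pi_s$ is the probability measure on $[s,2s]$ with density proportional to $M$. By Lemma~\ref{lem:mp}, $ur_0(u)$ is nondecreasing. Hence $H_0'>0$ and the root is unique. The upper bound follows from \eqref{eq:crude}.

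For the lower bound, $r_0(u)\le\Delta+\frac{3}{2u}$ gives
\begin{equation}\label{eq:H0}
H_0(s)\le\int_s^{2s}e^{\Delta(2s-u)}(2s/u)^{3/2}\,du .
\end{equation}
Put $g(u)=\int_u^{2s}(2s/u')^{3/2}du'$. Then $g(u)\ge2s-u$ and $g(s)=4(\sqrt2-1)s$. Changing variables to $g$ shows that $H_0(s)\le\int_0^{g(s)}e^{\Delta\zeta}d\zeta$. At $s=s_*$ this gives $4(\sqrt2-1)s_*\ge\tau_a(\Delta)$, which is the lower bound.

As $a\to0$, \eqref{eq:crude} gives $s_*/\tau_a(\Delta)\to1$. If $n=d$, then $\psi(\infty)=\frac32$ and dominated convergence give $H_0(s)/s\to4(\sqrt2-1)$ as $s\to\infty$. The lower constant is therefore attained in the limit $a\to\infty$.
\end{proof}

We compare another measure with $\mu$ through the condition
\begin{equation}\label{eq:close}
|r(u)-r_0(u)|\le\eps\,(\Delta+1/u).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\eps\le\frac1{16}$ and $U\ge4s_*$. Suppose that \eqref{eq:close} holds for $0<u\le U$. Then $H$ is strictly increasing on $(0,U/2]$, and $H=a$ has a root $s$ in this interval with $|\log(s/s_*)|\le8\eps$.
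\end{lemma}

\begin{proof}
For $s\le u\le2s\le U$, Lemma~\ref{lem:mp} and \eqref{eq:close} give
\[
2s\,r(2s)-u\,r(u)\ge\Delta(2s-u)-2\eps(2\Delta s+1).
\]
The density of $\pi_s$ is decreasing, so $\int(2s-u)\,\pi_s(du)\ge s/2$. By \eqref{eq:elastic},
\[
\frac{d\log H}{d\log s}\ge1-2\eps+\Big(\frac12-4\eps\Big)\Delta s\ge\frac{1+\Delta s}{4}.
\]
This proves monotonicity. On $[s_*/2,2s_*]$, the slope is at least $(1+\Delta s_*)/8$.

By \eqref{eq:H} and \eqref{eq:close}, we also have $|\log(H(s_*)/a)|\le\eps(1+\Delta s_*)$. Since $e^{8\eps}<2$, it follows that $H(e^{-8\eps}s_*)\le a\le H(e^{8\eps}s_*)$.
\end{proof}

The next lemma is the main estimate.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_1\ge1$ with the following property. Let $U\ge1/w$ and $\ell\ge1$, and put
\[
\xi_U=\min\big\{\sqrt{U/w},\ (\Delta w)^{-1/3}\big\},\qquad \eps=C_1\ell^2\xi_U .
\]
If $\eps\le\frac1{16}$, then with probability at least $1-Ce^{-\ell}$, one of the following holds:
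\begin{enumerate}
\item[(i)] $r_X$ satisfies \eqref{eq:close} for all $u>0$;
\item[(ii)] $r_X$ satisfies \eqref{eq:close} for $0<u\le U$, and $x_1\ge\Delta-1/U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=C_0\ell^2$. We choose $C_0$ large, and then $C_1$ large in terms of $C_0$. The constants $c,C$ in this proof depend on neither. Note that $\xi_U\ge1/w$, because $\Delta\le w^2$. By Lemma~\ref{lem:cited}(a), with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:range}
\max_i|x_i-\Delta|\le C\big(w+\sqrt{N\ell}+\ell\big).
\end{equation}
We work on this event.

\emph{Case 1: $m\le K$.} Here $m/w\le K\xi_U\le\frac18$. Hence $m\le N/4$ and $\Delta\ge N/4$. Also,
\[
w\big(w+\sqrt{N\ell}+\ell\big)\le16mN+4N\sqrt{m\ell}+4N\ell\le24KN .
\]
The number $r_X(u)$ is an average of the $x_i$, and $r_0(u)\in[\Delta,\Delta+w]$. So $|r_X(u)-r_0(u)|\le CK\Delta/w\le\eps\Delta$ for all $u$, and (i) holds.

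\emph{Case 2: $m>K$.} Put
\[
\eta_K=(K^2\Delta^2/w)^{1/3},\qquad V=\min(U,1/\eta_K),
\]
with $V=U$ if $\Delta=0$. Since $K\Delta\le mN\le w^2$, we have $\eta_K\le w$. Therefore
\begin{equation}\label{eq:V}
V\ge1/w,\qquad \sqrt{V/w}\le\xi_U,\qquad \Delta V^{3/2}/\sqrt w\le1/K .
\end{equation}
Since $\ell\le m$, \eqref{eq:range} gives $x_m\le\Delta+C_2w$ for an absolute constant $C_2\ge1$.

Let $\mathcal F_\eta$ and $Z_\eta$ be as in Lemma~\ref{lem:linear}. Apply that lemma at each scale $\eta=2^j/V$, $j=0,1,\dots$, with $2^j\ell$ in place of $\ell$. Apply also Lemma~\ref{lem:edge}. Outside an event of probability $Ce^{-\ell}$, we obtain
\begin{equation}\label{eq:good}
x_1\ge\Delta-\eta_K,\qquad Z_\eta\le C\sqrt{\ell\eta V}\quad\text{at all these scales}.
\end{equation}

Fix $u\le V$. Choose the scale $\eta$ with $\frac12\min(w,1/u)<\eta\le\min(w,1/u)$, and set
\[
f_0(x)=xe^{-u(x-\Delta)},\qquad f_1(x)=(x-r_0(u))f_0(x).
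\]
The interval $[\Delta-\eta,\Delta+C_2w]$ contains all the $x_i$ and the support of $\mu$. On this interval, $f_0$ agrees with a member of $C(\Delta+\eta)\mathcal F_\eta$, and $f_1$ agrees with a member of $C\eta(\Delta+\eta)\mathcal F_\eta$. To see this, note that $u\eta\le1$, and that $|r_0(u)-\Delta|\le3\eta$ by Lemma~\ref{lem:mp}. Multiply by a smooth cutoff at scale $\eta$ that vanishes to the left of $\Delta-2\eta$. If $u>1/w$, then $u\eta>\frac12$, and the exponential gives the required decay on the right. If $u\le1/w$, then $\eta>w/2$, and we also cut off to the right of $\Delta+C_2w$.

By Lemma~\ref{lem:mp}, \eqref{eq:good}, \eqref{eq:V} and $1/\eta\le V$,
\begin{equation}\label{eq:ratio}
\frac{(\Delta+\eta)Z_\eta}{\int f_0\,d\mu}\le C\sqrt{\frac{\ell V}{w}}\;\frac{\Delta+\eta}{\eta}\le C\sqrt\ell\Big(\frac1K+\xi_U\Big).
\end{equation}
For $C_0$ and $C_1$ large, the right side is small enough to give $\sum_if_0(x_i)\ge\frac12\int f_0\,d\mu$. Since $\int f_1\,d\mu=0$, the first inequality in \eqref{eq:ratio} now yields
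\begin{equation}\label{eq:early}
|r_X(u)-r_0(u)|=\frac{|\sum_if_1(x_i)|}{\sum_if_0(x_i)}
\le C\sqrt\ell\,\xi_U(\Delta+\eta)\le\frac\eps2\Big(\Delta+\frac1u\Big).
\end{equation}
If $V=U$, then $\eta_K\le1/U$, and (ii) holds.

Otherwise $V=1/\eta_K$, and $\eta_K/\Delta=K\sqrt{V/w}\le K\xi_U$. For $u>V$, the monotonicity of $r_X$ and \eqref{eq:early} give
\[
\Delta-\eta_K\le x_1\le r_X(u)\le r_X(V)\le\Delta+\tfrac32\eta_K+\tfrac\eps2(\Delta+\eta_K).
\]
Also $\Delta\le r_0(u)\le\Delta+\frac32\eta_K$. Hence $|r_X(u)-r_0(u)|\le3\eta_K+\eps\Delta/2\le\eps\Delta$, and (i) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}(b) and (c)]
Choose $1\le\ell\le CL$ so that the failure probability in Lemma~\ref{lem:key}, and also $2e^{-\ell}$, are at most $\delta/2$.

(b) Take $U=8s_*+1/w$, so that $\xi_U\le3\xi$. Then $\eps\le C\xi L^2$, and $\eps\le\frac1{16}$ by the hypothesis. Lemmas~\ref{lem:stable} and~\ref{lem:key} show that the first root $s$ of $H_X=a$ satisfies $|\log(s/s_*)|\le8\eps$.

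It remains to exclude other roots. In case (i), $H_X$ is strictly increasing on $(0,\infty)$. In case (ii), it is strictly increasing on $(0,U/2]$, and $U/2\ge4s_*\ge2\tau_a(\Delta)$ by part (a). For $s\ge U/2$, \eqref{eq:crude} then gives
\[
H_X(s)\ge\int_0^{U/2}e^{x_1u}\,du\ge e^{-1/2}\int_0^{2\tau_a(\Delta)}e^{\Delta u}\,du\ge2e^{-1/2}a>a .
\]
So the root is unique. By \eqref{eq:deriv}, it is the global minimizer.

(c) We have $\Delta\le\Delta_+$. Since $\nu+1\ge N/m$, we also have
\begin{equation}\label{eq:plus}
\Delta_+\ge\frac{N}{2m^2}\ge\frac1{2m}\ge\frac2w .
\end{equation}
Put $B=16C_1\ell^2$. If $w>B$, apply Lemma~\ref{lem:key} with $U=w/B^2$. It gives $r_X(u)\le2\Delta+2/u$ for $u\le U$. By monotonicity, $r_X(u)\le2\Delta+2B^2/w+2/u$ for all $u$. If $w\le B$, then Lemma~\ref{lem:cited}(a) and \eqref{eq:plus} give $r_X(u)\le x_m\le C(N+\ell)\le CB^2\Delta_+$.

In either case, with probability at least $1-\delta/2$, we have $r_X(u)\le A+2/u$ for all $u$, where $A=C\ell^4\Delta_+\ge4\Delta_+$. Then \eqref{eq:H} gives $H_X(s)\le4(e^{As}-1)/A$. Every root therefore satisfies
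\[
s\ge A^{-1}\log(1+aA/4)\ge c\ell^{-4}\tau_a(\Delta_+).
\]
By Lemma~\ref{lem:cited}(b), $x_1\ge c\delta^{2/(\nu+1)}\Delta_+$ with probability at least $1-\delta/2$. On that event, every root satisfies $s\le\tau_a(x_1)\le C\delta^{-2/(\nu+1)}\tau_a(\Delta_+)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:under}}

\begin{proof}
Let $\overline M,\overline r,\overline H$ correspond to $\omega=\E\sum_i\delta_{x_i}$. Identity \eqref{eq:deriv} holds for $\oR$ with these functions. We have
\[
\overline r(0)=\frac{\E\tr\big((X^\top X)^2\big)}{\E\tr(X^\top X)}=n+d+1,
\]
so the first claim follows from \eqref{eq:crude}.

Now let $a\le1$. Then $s_*\le1$, and so $1/w\le\xi\le C/\sqrt w$. Both $\topt/n$ and $s_*$ lie in $[\tau_a(n+d+1),a]\subset[a/(n+d+2),a]$. This proves the second claim when $w$ is bounded. We may therefore assume that $w$ exceeds a large absolute constant.

Apply Lemma~\ref{lem:key} with $U=4s_*+1/w$ and $\ell=60\log w$. Then $1/w\le\eps\le C\xi\log^2w\le\frac1{32}$. The event $\mathcal E$ of that lemma has $\Pr(\mathcal E^c)\le Cw^{-60}$. Fix $u\le4s_*\le4$, and write
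\begin{equation}\label{eq:anneal}
\overline r(u)-r_0(u)=\frac{\E\big[M_X(u)\,(r_X(u)-r_0(u))\big]}{\E M_X(u)} .
\end{equation}
The event $\mathcal E$ contributes at most $\eps(\Delta+1/u)$ in absolute value.

The integrand in the numerator is bounded in absolute value by $\norm X_F^4+(n+d)\norm X_F^2$, which has $L^2$ norm at most $Cw^4$. By Cauchy--Schwarz, $\mathcal E^c$ contributes at most $Cw^{-26}$ to the numerator.

We next bound the denominator from below. By Lemma~\ref{lem:cited}(b) and \eqref{eq:plus}, the event $\mathcal E\cap\{x_1\ge c/w\}$ has probability at least $\frac12$. On this event, $x_1\le r_X(u)\le2\Delta+2/u$. Also, $u\Delta\le4\log(1+\Delta)\le8\log w$, because $s_*\le\tau_a(\Delta)$. So on this event
\[
M_X(u)\ge x_1e^{-ux_1}\ge cw^{-17}.
\]
It follows that $\mathcal E^c$ contributes at most $Cw^{-9}\le\eps/u$ to \eqref{eq:anneal}.

Thus $\overline r$ satisfies \eqref{eq:close} on $(0,4s_*]$, with $2\eps$ in place of $\eps$. Lemma~\ref{lem:stable} gives $|\log(\topt/t_*)|\le16\eps$.
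\end{proof}

\subsection{Proof of Propositions~\ref{prop:over}, \ref{prop:under} and \ref{prop:risk}}

In the first two proofs, we treat $n$ and $d$ as positive real variables in \eqref{eq:star}.

\begin{proof}[Proof of Proposition~\ref{prop:over}]
Let $q=d/n$. By Lemma~\ref{lem:mp}, $t_*$ solves $\Phi(t,q)=\rho$, where
\[
\Phi(t,q)=q\int_t^{2t}\exp\Big((1-\sqrt q)^2(2t-u)+\int_u^{2t}\psi(4\sqrt q\,\zeta)\,\frac{d\zeta}{\zeta}\Big)du .
\]
So $t_*$ depends only on $q$ and $\rho$. We showed above that $\partial_t\Phi>0$.

(a) It suffices to show that $\partial_q\Phi>0$ at $t=t_*$. Since $\psi$ is nondecreasing and $0\le2t-u\le t$,
\[
q\,\partial_q\log\Phi\ge1-t\sqrt q\,(1-\sqrt q)_+ .
\]
This is positive for $q\ge1$. For $q<1$ and $\rho\le1$, put $b=(1-\sqrt q)/\sqrt q$. Theorem~\ref{thm:over}(a) gives
\[
t_*\sqrt q\,(1-\sqrt q)\le b^{-1}\log(1+b^2)<1,
\]
since $1+b^2<e^b$ for $b>0$.

(b) By \eqref{eq:T}, $t_*\ge0.6\rho$ at $\gamma=1$, and $t_*\le\frac{16}9\log(1+9\rho)$ at $\gamma=16$. At $\rho=15$, the first bound equals $9$ and the second is less than $8.8$. The claim follows because $\rho^{-1}\log(1+9\rho)$ is decreasing.

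(c) The case $\gamma=1$ was settled in the proof of Theorem~\ref{thm:over}(a). For $\gamma\ne1$, \eqref{eq:crude} and \eqref{eq:H0} give $1\le\Delta H_0(s)/(e^{\Delta s}-1)\le2^{3/2}$. Hence $\Delta s_*\sim\log\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
The power series of $I_1$ gives
\[
M_0(u)=nd\,e^{-(n+d)u}\sum_{k\ge0}\frac{(ndu^2)^k}{k!\,(k+1)!}.
\]
Let $\bar k(u)$ be the mean of $k$ under the weights in this sum. It is increasing in $u$, and
\[
\partial_d\log M_0(u)=\frac{1+\bar k(u)}{d}-u.
\]
For $u\le2s$, we obtain $\partial_d\log(M_0(u)/M_0(2s))\le2s-u$. Therefore $\partial_d\log H_0(s)<s$.

On the other hand, $\partial_d\log a=a\ge s_*$. Since $H_0'>0$, implicit differentiation of $H_0(s_*)=a$ gives $\partial_ds_*>0$.

For fixed $d$, equation \eqref{eq:star} is the equation of $\so$ with $\rho=ad$. Finally, $ad\le d/(p-d)\le1$ when $d\le p/2$.
\end{proof}

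\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Set $\phi_s(0)=0$. The sum in Lemma~\ref{lem:risk} may then be taken over all eigenvalues of either $X^\top X$ or $XX^\top$. Completing a square gives
\[
\phi_s'(x)=-s(2a-s)e^{-2sx}-\Big(se^{-sx}-\frac{1-e^{-sx}}{x}\Big)^2 .
\]
So $\phi_s$ is nonincreasing whenever $s\le2a$.

Appending a row increases $X^\top X$ in the semidefinite order and leaves $a$ and $v$ unchanged. By Weyl's monotonicity theorem, $\oR_{X'}((n+1)s)\le\oR_X(ns)$ for all $s\le2a$.

Appending a column in $\su$ increases $XX^\top$, leaves $av=\norm{\theta^*}^2/p$ unchanged, and decreases $v$. First change the eigenvalues, keeping the old $a$ and $v$. Then decrease $v$ with $av$ fixed. For $s\le2a$, neither step increases the risk, so $\oR_{X'}(ns)\le\oR_X(ns)$.

By \eqref{eq:deriv} and \eqref{eq:crude}, both $\oR_X(ns)$ and $\E\,\oR_X(ns)$ attain their minimum at some $s\le a$. Evaluating the inequalities at these points proves both claims.
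\end{proof}

\section{Technical Lemmas}\label{app:tech}

Throughout this appendix, $X$ is a standard Gaussian $n\times d$ matrix with arbitrary $n,d\ge1$.

\begin{lemma}\label{lem:cited}
\leavevmode
\begin{enumerate}
\item[(a)] For $\ell>0$, with probability at least $1-2e^{-\ell}$, we have $\max_i|\sqrt{x_i}-\sqrt N|\le\sqrt m+\sqrt{2\ell}$.
\item[(b)] For $0<\zeta\le1$, we have $\Pr\big(x_1\le\zeta^2(\nu+1)^2/(e^2N)\big)\le\zeta^{\nu+1}$.
\end{enumerate}
\end{lemma}

Part (a) is Theorem~II.13 of \citet{ds}. For $m\ge2$, part (b) is due to \citet{chen}; see \citet[Proposition~A.3]{hmt}. For $m=1$, it follows from the Chernoff bound $\Pr(\chi^2_N\le\alpha N)\le(e\alpha)^{N/2}$.

For $z=E+iy$ with $y>0$, and with $\mu$ as in \eqref{eq:mu}, put
\[
G=\sum_i\frac1{x_i-z},\qquad G_0=\int\frac{d\mu(x)}{x-z},\qquad
h=zG+\frac{z-\nu}2,\qquad h_0=zG_0+\frac{z-\nu}2 .
\]
The Marchenko--Pastur equation $zG_0^2+(z-\nu)G_0+m=0$ says that
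\[
h_0^2=\tfrac14(z-\nu)^2-mz=\tfrac14(z-\Delta)(z-\Delta-w).
\]
We have
\begin{equation}\label{eq:Y}
Y:=\im h=y\sum_i\frac{x_i}{|x_i-z|^2}+\frac y2>0,
\end{equation}
and similarly $\im h_0>0$. So $\arg h_0$ is the average of $\arg(z-\Delta)$ and $\arg(z-\Delta-w)$, both of which lie in $(0,\pi)$.

The next lemma adapts the moment argument of \citet{bmp}.

\begin{lemma}\label{lem:loop}
Let $k\ge1$ be an integer, let $\norm\cdot$ denote the $L^{2k}$ norm, and put $\Lambda=|z|/y$. Then
\[
\norm{G-G_0}\le C\sqrt k\,\frac{|z-\Delta|}{y^2},\qquad
\norm Y\le2\im h_0+\frac{Ck\Lambda^2}{|h_0|}.
\]
\end{lemma}

\begin{proof}
On $0<x_1<\dots<x_m$, the eigenvalues have density proportional to
\[
\prod_ix_i^{(\nu-1)/2}e^{-x_i/2}\prod_{i<j}(x_j-x_i).
\]
Integrate by parts along the vector field $g_i=x_i/(x_i-z)$. The boundary terms vanish, because $g_1$ vanishes at $x_1=0$, $\nu\ge0$, and the density vanishes at $x_i=x_j$. For smooth $F$ with bounded values and derivatives, we get $\E[SF]+2\E\sum_ig_i\partial_iF=0$, where
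\begin{align*}
S&=\sum_i\Big(2\partial_ig_i+\frac{(\nu-1)g_i}{x_i}-g_i\Big)+\sum_{i\ne j}\frac{g_i-g_j}{x_i-x_j}\\
&=-2zG'+(\nu-1)G-(m+zG)-z(G^2-G').
\end{align*}
Here $G'=\sum_i(x_i-z)^{-2}$. Put $Q=h^2-h_0^2=z\big(zG^2+(z-\nu)G+m\big)$. After multiplication by $z$, the identity becomes
\[
\E[QF]=-z\,\E\Big[F\sum_i\frac{x_i}{(x_i-z)^2}\Big]+2z\,\E\sum_ig_i\partial_iF .
\]
Take $F=Q^{k-1}\overline Q^{\,k}$. By \eqref{eq:Y} and $\partial_iQ=-2hz/(x_i-z)^2$,
\[
\sum_i\frac{x_i}{|x_i-z|^2}\le\frac Yy,\qquad
\sum_i|g_i\partial_iQ|\le\frac{2|h||z|Y}{y^2}.
\]
H\"older's inequality then gives $\norm Q^2\le\Lambda\norm Q\norm Y+8k\Lambda^2\norm h\norm Y$. Since $Y\le|h|$, we conclude that
\begin{equation}\label{eq:Q}
\norm Q^2\le17k\Lambda^2\norm h\norm Y .
\end{equation}

Let $D=\min(|h-h_0|,|h+h_0|)$. Pointwise,
\[
|Q|\ge D\max(|h_0|,D),\qquad |h|\le|h_0|+D,\qquad Y\le\im h_0+D .
\]
In particular, $\norm Q\ge\frac12\norm D(|h_0|+\norm D)$. Substituting into \eqref{eq:Q} gives
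\begin{equation}\label{eq:D}
\norm D^2\big(|h_0|+\norm D\big)\le68k\Lambda^2\big(\im h_0+\norm D\big).
\end{equation}
So either $\norm D\le\im h_0$ or $\norm D\le136k\Lambda^2/|h_0|$. This proves the bound on $\norm Y$.

Inequality \eqref{eq:D} also gives $\norm D\le9\sqrt k\,\Lambda$. Concavity of the sine on $[0,\pi]$ gives $\im h_0\ge|h_0|\,y/(2|z-\Delta|)$. Since $|h+h_0|\ge\im h_0$,
\[
|h-h_0|\le|h+h_0|+2|h_0|\le\frac{5|z-\Delta|}{y}\,|h+h_0| .
\]
Hence $|h-h_0|\le5D|z-\Delta|/y$. The first bound follows from $G-G_0=(h-h_0)/z$.
\end{proof}

\begin{lemma}\label{lem:linear}
For $\eta>0$, let $\mathcal F_\eta$ be the set of real $f\in C^3(\R)$ such that
\[
|f^{(j)}(x)|\le\eta^{-j}\big(1+|x-\Delta|/\eta\big)^{-3}\qquad\text{for all $x$ and } 0\le j\le3 .
\]
Let $Z_\eta=\sup_{f\in\mathcal F_\eta}\big|\sum_if(x_i)-\int f\,d\mu\big|$. Then $\Pr(Z_\eta>C\sqrt\ell)\le e^{-\ell}$ for all $\ell\ge1$.
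\end{lemma}

\begin{proof}
Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Set
\[
\tilde f(E+iy)=\big(f(E)+iyf'(E)-\tfrac12y^2f''(E)\big)\chi(y/\eta).
\]
The Helffer--Sj\"ostrand formula states that $f(x)=\frac1\pi\iint\frac{\bar\partial\tilde f(z)}{x-z}\,dE\,dy$, where $\bar\partial=\frac12(\partial_E+i\partial_y)$. For $f\in\mathcal F_\eta$,
\[
|\bar\partial\tilde f(z)|\le Cy^2\eta^{-3}\big(1+|E-\Delta|/\eta\big)^{-3}\,\mathbf 1\{|y|\le\eta\}.
\]
This bound does not depend on $f$. By conjugation symmetry, Minkowski's inequality and Lemma~\ref{lem:loop},
\[
\norm{Z_\eta}_{L^{2k}}\le\frac{C\sqrt k}{\eta^3}\int_\R\int_0^\eta\frac{|E-\Delta|+\eta}{(1+|E-\Delta|/\eta)^3}\,dy\,dE\le C\sqrt k .
\]
Apply Markov's inequality with $k=\lceil\ell\rceil$.
\end{proof}

\begin{lemma}\label{lem:edge}
For $K\ge1$ and $\eta_K=(K^2\Delta^2/w)^{1/3}$, we have $\Pr(x_1<\Delta-\eta_K)\le Ce^{-c\sqrt K}$.
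\end{lemma}

\begin{proof}
We may assume that $K$ is large and that $\eta_K<\Delta$. Then $K^2<\Delta w\le\Delta(\Delta+w)=\nu^2$. Lemma~\ref{lem:cited}(b) with $\zeta=1/e$ gives $\Pr(x_1\le e^{-4}\Delta)\le e^{-K}$. It remains to exclude eigenvalues in $[e^{-4}\Delta,\Delta-\eta_K]$.

Let $E=\Delta-\kappa$ be a point of this interval. For a small absolute constant $\alpha$, put
\[
J=\frac{\kappa^{3/2}(\kappa+w)^{1/2}}{\Delta}\ge K\Big(\frac\kappa{\eta_K}\Big)^{3/2},\qquad
y=\frac{\alpha\kappa}{\sqrt J},\qquad k=\lfloor\alpha^3\sqrt J\rfloor\ge1 .
\]
At $z=E+iy$, we have $|z|\asymp\Delta$, $|h_0|\asymp J\Delta/\kappa$ and $\im h_0\le|h_0|\,y/\kappa$. Lemma~\ref{lem:loop} gives
\[
\norm{yY/\Delta}_{L^{2k}}\le C\Big(\frac{Jy^2}{\kappa^2}+\frac{k\kappa}{Jy}\Big)\le C\alpha^2,
\]
with $C$ independent of $\alpha$. If $[E,E+y]$ contains an eigenvalue, then $yY/\Delta\ge e^{-4}/2$ by \eqref{eq:Y}. For $\alpha$ small, Markov's inequality bounds the probability of this by $e^{-2k}\le Ce^{-c\sqrt J}$.

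On each range $2^j\eta_K\le\kappa\le2^{j+1}\eta_K$, the quantity $J$ lies in $[J_j,4J_j]$ for some $J_j\ge2^{3j/2}K$. The corresponding values of $E$ are covered by $C\sqrt{J_j}$ of the intervals $[E,E+y]$. A union bound gives total probability at most
\[
\sum_{j\ge0}C\sqrt{J_j}\,e^{-c\sqrt{J_j}}\le Ce^{-c\sqrt K}.\qedhere
\]
\end{proof}

\end{document}
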